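# Regression functions corresponding to latent variables whose characteristic function vanishes nowhere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency results for nonparametric regression between two latent variables assume that the characteristic function of the manifest variables vanishes nowhere. We ask which regression functions this condition allows if the latent regression has an independent additive error and the latent predictor has a regular density. The condition turns out to restrict both shape and smoothness severely. A piecewise smooth convex regression function must be piecewise linear with at most one knot, or real analytic with an operator convex Legendre transform. In the second case the predictor must be unbounded. Conversely, every positive operator monotone function on $(0,\infty)$ generates an example. For polynomials of positive even degree, and for more general U-shaped functions, the condition can hold if and only if the function is quadratic and the predictor is normal. For an asymmetrically truncated predictor it excludes every smooth nonlinear function.

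*Key words and phrases:* Common factor analysis, latent variables, nonparametric regression, zeros of characteristic functions, operator convexity, characterization of the normal distribution.

*AMS classification:* Primary 62G08, 60E10; secondary 62E10, 62H25.

## 1 Introduction

In nonparametric regression one estimates $m(z)=\mathbf E\{Z_2|Z_1=z\}$ and judges an estimate $m_n$ by its $L_2$ error $\int|m_n(z)-m(z)|^2\,\mathbf P_{Z_1}(dz)$. It has been known since Stone (1977) that, given a sample of $(Z_1,Z_2)$, this error can be made to converge to zero whatever $m$ looks like (cf. Györfi et al. (2002)).

In psychology and economics $Z_1$ and $Z_2$ are often latent. One observes only vectors $X$ and $Y$ with components

$$X^{(j)}=a_jZ_1+\epsilon_j\quad(j=1,\dots,d),\qquad Y^{(k)}=b_kZ_2+\delta_k\quad(k=1,\dots,l).\tag{1}$$

Here $a_1=b_1=1$, the errors are centered, and $(Z_1,Z_2),\epsilon_1,\dots,\delta_l$ are independent. Following Kotlarski (1967), the latent distribution is usually recovered under the assumption that

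$$\text{the characteristic function }\varphi_{(X,Y)}\text{ vanishes nowhere.}\tag{2}$$

Under (2), Kelava et al. (2017) estimated Lipschitz continuous regression functions consistently. Kohler, Müller and Walk (2015) constructed an estimate which is strongly consistent for subgaussian variables, with no explicit condition on the structure or the smoothness of $m$.

However, (2) involves the joint distribution of $Z_1$ and $Z_2$, and hence it involves $m$. In this paper we ask: *which regression functions does (2) allow?* We consider the standard structural equation

$$Z_2=m(Z_1)+\zeta,\qquad \zeta\text{ centered and independent of }Z_1.\tag{3}$$

With $\Phi(u,v)=\mathbf E\{e^{iuZ_1+ivm(Z_1)}\}$ we then have

$$\varphi_{(X,Y)}(u_1,\dots,v_l)=\Phi\Big(\sum_ja_ju_j,\sum_kb_kv_k\Big)\,\varphi_\zeta\Big(\sum_kb_kv_k\Big)\prod_j\varphi_{\epsilon_j}(u_j)\prod_k\varphi_{\delta_k}(v_k).\tag{4}$$

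So (2) requires that $\Phi$ has no zero in $\mathbb R^2$, and for normal errors it requires nothing else.

Our main result is that, for a regular design density, this requirement is a strong smoothness and shape condition. Apart from functions with two linear pieces, a piecewise smooth convex $m$ must be real analytic. For U-shaped functions with unbounded slopes only a normal predictor with a quadratic effect remains, which is the parametric model of Kenny and Judd (1984). For many truncated designs only linear regression remains.

Earlier work on zeros of characteristic functions in this context aims at weakening the assumption; see Evdokimov and White (2012) for Kotlarski's lemma and Belomestny and Goldenshluger (2021) for deconvolution. Conditions like (2) are also imposed on vectors of latent variables in Li (2002) and Cunha, Heckman and Schennach (2010). We know of no previous study of what they imply for a regression function.

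The closest results come from time-frequency analysis. Hudson (1974) characterized Gaussians by the positivity of the Wigner distribution, and Gröchenig, Jaming and Malinnikova (2020) studied Wigner distributions without zeros. For $m(z)=z^2$ the function $\Phi$ solves the free Schrödinger equation. Cerf et al. (2025) showed for the harmonic oscillator that a polynomial times a Gaussian develops a real zero, provided the zeros of the polynomial satisfy a separation or an imbalance condition. Theorem 2 below assumes no such form of the density. Its proof uses Hadamard's factorization in the way Hudson did.

The main idea is to restrict the Laplace transform of $(Z_1,m(Z_1))$ to one half of a complex hyperbola whose boundary consists of real frequencies. If $\Phi$ has no real zeros, the number of zeros on this surface cannot change when the hyperbola is dilated. We then use the principle of Yang and Lee (1952) that a limiting free energy is analytic where zeros do not accumulate. Here the free energy is the Legendre transform of $m$.

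### 1.1 Notation

We write $\mathbb H=\{\tau\in\mathbb C:\operatorname{Re}\tau>0\}$, and $\Omega_J=(\mathbb C\setminus\mathbb R)\cup J$ for an open interval $J$. The Legendre transform of $m:I\to\mathbb R$ is

$$m^*(s)=\sup_{z\in I}\,(sz-m(z)).$$

A real function $g$ on $J$ is *operator monotone* (*operator convex*) if it is monotone (convex) on Hermitian matrices of every size with spectrum in $J$. We use the following classical facts, due to Löwner, Kraus, and Bendat and Sherman (cf. Chapter V in Bhatia (1997), and Simon (2019)).

- $g$ is operator monotone if and only if it extends holomorphically to $\Omega_J$ with $\operatorname{Im}g(s)\ge0$ for $\operatorname{Im}s>0$. If such a $g$ is not constant, this inequality is strict and $g'>0$ on $J$.
- $g$ is operator convex if and only if $s\mapsto(g(s)-g(s_0))/(s-s_0)$ is operator monotone for every $s_0\in J$. An operator convex function on $\mathbb R$ is a polynomial of degree at most two.
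- An operator monotone $g:(0,\infty)\to(0,\infty)$ is concave. Its extension has no zeros and satisfies $0\le\arg g(s)\le\arg s$ for $0\le\arg s<\pi$.

For a function $h$ on an interval $K$, let $\|h\|_K$ be the sum of $2\sup_K|h|$ and the total variation of $h$ on $K$. The letter $C$ denotes constants which may change from line to line.

### 1.2 Outline

Section 2 contains the assumptions and the results. Section 3 contains the proofs.

## 2 Main results

Throughout we assume:

**B1)** $Z_1$ has a density $f$ of bounded variation on $\mathbb R$, which is continuous and positive on an open interval $I$ and zero outside $I$.

**B2)** $m:I\to\mathbb R$ is continuous, $\mathbf E|Z_1|<\infty$ and $\mathbf E|m(Z_1)|<\infty$.

We call $(f,m)$ *admissible* if $\Phi$ has no zero in $\mathbb R^2$. Admissibility is not affected by an invertible affine transformation of $Z_1$, by adding an affine function to $m$, or by multiplying $m$ by a nonzero constant. In particular, results on convex functions carry over to concave ones.

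**Theorem 1.** *Let $(f,m)$ be admissible. Assume that $m$ is convex, and twice continuously differentiable on a dense open subset of $I$. Then either $m$ is piecewise linear with at most one knot, or all of the following hold:*

*a) $m$ is real analytic and $m''>0$ on $I$.*

*b) $m^*$ is operator convex on $m'(I)$.*

*c) $I$ is unbounded, and $m(z)\to\infty$ as $z$ approaches a finite endpoint of $I$.*

Thus Huber's function, convex polygons with two or more knots, and convex splines of higher degree with a genuine knot are excluded for every design satisfying B1). For a bounded predictor every smooth nonlinear convex function is excluded.

If the slope is unbounded in both directions, convexity need not be assumed, and the design is determined as well.

**Theorem 2.** *Let $I=\mathbb R$. Let $m$ be twice continuously differentiable, with $m''>0$ outside a bounded set and $m'(z)\to\pm\infty$ for $z\to\pm\infty$. Then $(f,m)$ is admissible if and only if $m$ is a quadratic polynomial and $Z_1$ is normally distributed.*

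Up to a change of sign, this covers all polynomials of positive even degree. The square of a normal variable is not subgaussian. So under (3) and B1), no function of this class satisfies all assumptions of Kohler, Müller and Walk (2015).

The next result is a partial converse of Theorem 1. It yields an infinite-dimensional family of admissible functions.

**Theorem 3.** *Let $g:(0,\infty)\to(0,\infty)$ be operator monotone, and let $m:I\to\mathbb R$ be the maximal solution of*

$$m''=m'\cdot g(m'),\qquad m(0)=0,\quad m'(0)=1.$$

*Let $f$ be proportional to $e^{z-m(z)}$ on $I$. Then B1) and B2) hold, and $(f,m)$ is admissible.*

Up to the transformations above, $g(s)=s^\gamma$ gives $e^z$ for $\gamma=0$, $\log z$ for $\gamma=1$, and $z^{1-1/\gamma}$ for $0<\gamma<1$. Together with Theorem 1 c) this settles the Box–Cox family. The function $(z^p-1)/p$ on $(0,\infty)$, read as $\log z$ for $p=0$, is admissible for some design if and only if $p\le0$ or $p=1$.

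For truncated designs we need no assumption on the shape of $m$.

**Theorem 4.** *Let $I=(z_-,z_+)$ with $-\infty<z_-<z_+\le\infty$. Assume that $f|_I$ has a continuously differentiable extension, and $m$ a twice continuously differentiable extension, to the closure of $I$. Assume $\mathbf E|m'(Z_1)|<\infty$ and $f(z_-)\ne f(z_+)$, where $f(\infty)=0$. Then $(f,m)$ is admissible if and only if $m$ is affine and $\varphi_{Z_1}$ vanishes nowhere.*

This applies to exponential, half-normal and asymmetrically truncated normal predictors.

A zero of $\Phi$ affects the estimate of Kohler, Müller and Walk (2015) itself, and not only its consistency proof. That estimate is a trigonometric polynomial of degree $\hat K_n$ and period $4\hat K_n^{1/2}$ (a constant if $\hat K_n=0$). The integer $\hat K_n$ is chosen such that the empirical characteristic function of $(X^{(1)},Y^{(1)})$ has modulus at least $1/\log n$ on $[-\pi\hat K_n^{1/2},\pi\hat K_n^{1/2}]^2$.

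**Corollary 1.** *Assume (1) and (3), and let $m_n$ be this estimate. If $(f,m)$ is not admissible and $m$ is not a finite linear combination of sines and cosines, then there is a constant $c>0$ with*

$$\liminf_{n\to\infty}\int|m_n(z)-m(z)|^2\,\mathbf P_{Z_1}(dz)\ge c\quad a.s.$$

For example, this happens for $m(z)=z^2$ whenever a normal predictor is truncated to a bounded interval, however long.

**Remark 1.** The exception in Theorem 1 occurs. For standard normal $Z_1$ and $m(z)=|z|$ we have

$$\operatorname{Re}\Phi(u,v)=\tfrac12\big(e^{-(u+v)^2/2}+e^{-(u-v)^2/2}\big)>0.$$

**Remark 2.** The condition $f(z_-)\ne f(z_+)$ in Theorem 4 cannot be dropped. Let $I=(-2,2)$, and let $m$ be smooth, odd and zero on $[-1,1]$. Let $f_0$ be a smooth, even, positive density on $[-2,2]$ with $\int_{-1}^1f_0>1/2$. Let $k$ be the sum of two centered cubic B-splines supported in $[-1,1]$ with incommensurable knot distances, so that its Fourier transform $\hat k$ is positive. For small $\varepsilon>0$ and $f=f_0-\varepsilon k'$ we get $\operatorname{Im}\Phi(u,v)=\varepsilon u\hat k(u)$ and $\Phi(0,v)>0$. Hence $(f,m)$ is admissible.

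**Remark 3.** Some regularity of the design is needed: if $Z_1$ has an atom of mass greater than $1/2$, then $\Phi$ has no zero for any $m$. The independence in (3) is needed too. Let $f$ be proportional to $e^{-z}$ on $(0,1)$, let $m\ge0$ be of bounded variation, and let $Z_2\in\{0,M\}$ with $\mathbf P\{Z_2=M|Z_1\}=m(Z_1)/M$. Then

$$|\varphi_{(Z_1,Z_2)}(u,v)-\varphi_{Z_1}(u)|\le\frac{C}{M(1+|u|)}<|\varphi_{Z_1}(u)|$$

for all $u,v$ if $M$ is large.

**Remark 4.** Our results concern condition (2) and an estimate that relies on it. They do not say that the excluded models are unidentifiable (cf. Evdokimov and White (2012)).

**Remark 5.** Theorems 2 and 4 answer our question completely within their classes. For general convex functions a gap remains between Theorems 1 and 3, and we do not claim that a), b) and c) are sufficient. We also do not know whether the second alternative of Theorem 1 can occur with $Z_1$ and $m(Z_1)$ both subgaussian.

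## 3 Proofs

We say that an integrable real random variable $V$ has a *sharp minimum* $v$ if $v=\operatorname{ess\,inf}V>-\infty$ and

$$\big|\tau\cdot\mathbf E\{e^{-\tau(V-v)}\}\big|\to\infty\qquad(|\tau|\to\infty,\ \operatorname{Re}\tau\ge0).$$

**Lemma 1.** *Let $V_1$ and $V_2$ have sharp minima $v_1$ and $v_2$, and assume that $\varphi_{(V_1,V_2)}$ vanishes nowhere. Then*

$$H(\tau)=\operatorname{ess\,inf}\,(\tau V_1+V_2/\tau)\qquad(\tau>0)$$

*extends holomorphically to $\mathbb H$, and for all $\tau\in\mathbb H$*

$$\operatorname{Re}\big(H(\tau)-\tau v_1-v_2/\tau\big)\ge0,\tag{5}$$

$$\limsup_{\lambda\to\infty}\frac1\lambda\log\big|\mathbf E\{e^{-\lambda(\tau V_1+V_2/\tau)}\}\big|\le-\operatorname{Re}H(\tau).\tag{6}$$

**Proof.** We may assume $v_1=v_2=0$. For $\lambda>0$, $\operatorname{Re}\tau\ge0$ and $\tau\ne0$ set

$$F_\lambda(\tau)=\mathbf E\{e^{-\lambda(\tau V_1+V_2/\tau)}\}.$$

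This function is continuous in $(\lambda,\tau)$, holomorphic in $\tau\in\mathbb H$, and bounded by one. It has no zero on the imaginary axis, where it takes values of $\varphi_{(V_1,V_2)}$.

Since $|e^{-w}-1|\le|w|$ for $\operatorname{Re}w\ge0$, we have

$$\big|F_\lambda(\tau)-\mathbf E\{e^{-\lambda\tau V_1}\}\big|\le\frac{\lambda\,\mathbf EV_2}{|\tau|},\qquad\big|F_\lambda(\tau)-\mathbf E\{e^{-\lambda V_2/\tau}\}\big|\le\lambda|\tau|\,\mathbf EV_1.\tag{7}$$

Let $\lambda$ range over a compact subinterval of $(0,\infty)$. By (7) and sharpness there is an $R>1$ such that $F_\lambda(\tau)\ne0$ for $|\tau|\ge R$ and for $|\tau|\le1/R$. Rouché's theorem on the remaining half annulus shows that the number $N$ of zeros of $F_\lambda$ in $\mathbb H$, counted with multiplicity, is finite and independent of $\lambda$.

Denote the zeros by $\tau_{1,\lambda},\dots,\tau_{N,\lambda}$ and set

$$B_\lambda(\tau)=\prod_{j=1}^N\frac{\tau-\tau_{j,\lambda}}{\tau+\overline{\tau_{j,\lambda}}}.$$

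As $F_\lambda>0$ on $(0,\infty)$, the zeros are non-real and come in conjugate pairs. So $B_\lambda>0$ on $(0,\infty)$. By the Schwarz lemma $|F_\lambda/B_\lambda|\le1$. Hence

$$F_\lambda=B_\lambda\,e^{-\lambda H_\lambda},$$

where $H_\lambda$ is holomorphic on $\mathbb H$, real on $(0,\infty)$, and $\operatorname{Re}H_\lambda\ge0$.

Every sequence $\lambda\to\infty$ has a subsequence along which the $N$ zeros converge on the Riemann sphere. Along it, $B_\lambda(\tau)$ stays bounded away from zero for all but at most $N$ points $\tau>0$. Since $-\lambda^{-1}\log F_\lambda(\tau)\to H(\tau)$ for every $\tau>0$, we get $H_\lambda(\tau)\to H(\tau)$ apart from these exceptional points.

Holomorphic functions with nonnegative real part which are bounded at one point are locally uniformly bounded. By Vitali's theorem the subsequence therefore converges on $\mathbb H$ to a holomorphic function. As $H$ is continuous, this limit extends $H$, so it does not depend on the subsequence. Now (5) follows from $\operatorname{Re}H_\lambda\ge0$, and (6) from $|B_\lambda|\le1$. □

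Integration by parts gives the following bound. If $q$ is integrable, $w$ is real and locally absolutely continuous, and $\operatorname{Re}(\tau w)\ge0$ on an interval $K$, then

$$\Big|\int_Kq(z)e^{-\tau w(z)}dz\Big|\le\frac{\|q\|_K\,\|1/w'\|_K}{|\tau|}.\tag{8}$$

We call $s$ a *sharp slope* if $m(Z_1)-sZ_1$ has a sharp minimum. This minimum is then $-m^*(s)$.

**Lemma 2.** *Let $m$ be twice continuously differentiable near $z_0\in I$. Set $s=m'(z_0)$ and $w(z)=m(z)-m(z_0)-s(z-z_0)$.*

*a) Assume that $m$ is convex and $m''(z_0)>0$, or that $m$ is as in Theorem 2 and $|z_0|$ is sufficiently large. Then $s$ is a sharp slope, and*

$$\sqrt\tau\;\mathbf E\{e^{-\tau w(Z_1)}\}\to f(z_0)\sqrt{2\pi/m''(z_0)}\qquad(|\tau|\to\infty,\ \operatorname{Re}\tau\ge0).\tag{9}$$

*For $m(z)=z^2$ the convergence is locally uniform in $z_0$.*

*b) If $m$ is convex, and affine near $z_0$, then $s$ is a sharp slope.*

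**Proof.** a) In both cases $w'$ has the sign of $z-z_0$, so $w\ge0$. For small $r>0$ we have $\|1/w'\|_K\le C/r$ on the two intervals $K=\{z\in I:\pm(z-z_0)\ge r\}$. For convex $m$ this holds because $1/w'$ is monotone on each of them. In the second case $1/w'$ is continuously differentiable on a compact interval which contains $\{m''\le0\}$ but not $z_0$, and it is monotone on the remaining pieces.

Write $\tau=te^{i\theta}$ and take $r=M/\sqrt t$. By (8), the two intervals contribute at most $C/M$ to $\sqrt t\,\mathbf E\{e^{-\tau w(Z_1)}\}$. Substituting $z=z_0+y/\sqrt t$, we see that the contribution of $|z-z_0|<r$ converges for $t\to\infty$, uniformly in $\theta$, to

$$f(z_0)\int_{-M}^M\exp\big(-e^{i\theta}m''(z_0)y^2/2\big)\,dy.$$

Again by (8), this integral differs from $e^{-i\theta/2}\sqrt{2\pi/m''(z_0)}$ by at most $C/M$. Letting $M\to\infty$ gives (9), and (9) implies sharpness. For $m(z)=z^2$ the constants do not depend on $z_0$, and $f$ is locally uniformly continuous on $I$.

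b) The distribution of $w(Z_1)$ has an atom at zero and is absolutely continuous on $(0,\infty)$. By the Riemann–Lebesgue lemma, $\mathbf E\{e^{-\tau w(Z_1)}\}\to\mathbf P\{w(Z_1)=0\}>0$. □

**Lemma 3.** *Let $(f,m)$ be admissible and let $s_1<s_2$ be sharp slopes. Then $m^*$ extends holomorphically to $\Omega_{(s_1,s_2)}$. Set $D(s',s)=(m^*(s)-m^*(s'))/(s-s')$. For $s\in\Omega_{(s_1,s_2)}$ and $\tau=\sqrt{(s_2-s)/(s-s_1)}\in\mathbb H$ we have*

$$\operatorname{Re}\frac{D(s_1,s_2)-D(s_1,s)}{\tau}\ge0.\tag{10}$$

**Proof.** Apply Lemma 1 to $V_j=m(Z_1)-s_jZ_1$. For $\tau>0$,

$$H(\tau)=-\Big(\tau+\frac1\tau\Big)m^*(s),\qquad\text{where } s=\frac{\tau^2s_1+s_2}{\tau^2+1}.$$

The map $\tau\mapsto s$ is conformal from $\mathbb H$ onto $\Omega_{(s_1,s_2)}$, and $\tau+1/\tau\ne0$ on $\mathbb H$. This gives the extension. Since $\tau^2+1=(s_2-s_1)/(s-s_1)$, we have

$$H(\tau)+\tau m^*(s_1)+\frac{m^*(s_2)}\tau=\frac{s_2-s_1}{\tau}\big(D(s_1,s_2)-D(s_1,s)\big).$$

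So (10) follows from (5). □

**Proof of Theorem 1.** We may assume that $m$ is not affine. Let $J=(\inf m',\sup m')$, where $m'$ is the right derivative.

*In the first step we show that $m^*$ is analytic on $J$.* The points $z_0$ covered by Lemma 2 are dense in $I$. Hence every compact subinterval of $J$ lies strictly between two sharp slopes, and by Lemma 3 $m^*$ extends holomorphically to $\Omega_J$.

Set $\psi=(m^*)'$. For $s\in J$ the supremum defining $m^*(s)$ is attained in $I$, and every maximizer is a subgradient of $m^*$ at $s$. So $s\in J$ is a subgradient of $m$ at $z$ if and only if $z=\psi(s)$.

If $\psi$ is a constant $z_0$, then $m'=\inf J$ to the left of $z_0$ and $m'=\sup J$ to the right. Thus $m$ is piecewise linear with one knot.

From now on let $\psi$ be nonconstant. Being analytic and nondecreasing, it is strictly increasing. So $I_0=\psi(J)$ is an open subinterval of $I$ on which $m'=\psi^{-1}$. Outside a discrete subset of $J$ we have $\psi'(s)>0$. For such $s$ the function $m$ is analytic near $\psi(s)$ with $m''>0$, and $s$ is sharp by Lemma 2.

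*In the second step we show that $m^*$ is operator convex on $J$.* Fix $s_0\in J$ and $s$ with $\operatorname{Im}s>0$. In (10) let the sharp slopes $s_1<s_2$ tend to $s_0$. Then

$$\tau^2=-1+\frac{s_2-s_1}{s-s_1}$$

tends to $-1$ within the lower half-plane, so $1/\tau\to i$. Since $D(s_1,s_2)\to\psi(s_0)\in\mathbb R$, we obtain

$$\operatorname{Im}D(s_0,s)\ge0.\tag{11}$$

Hence $D(s_0,\cdot)$ is operator monotone and $m^*$ is operator convex.

The derivative of the nonconstant function $D(s_0,\cdot)$ at $s_0$ is $\psi'(s_0)/2$, so $\psi'>0$ on $J$. Consequently $m$ is analytic with $m''>0$ on $I_0$, and every $s\in J$ is sharp. We also note that

$$J=\mathbb R\quad\text{implies that } m^*\text{ and }m\text{ are quadratic and }I_0=\mathbb R.\tag{12}$$

*In the third step we bound the Laplace transform.* Let

$$T=\{(\alpha,\beta)\in\mathbb C^2:\operatorname{Re}\alpha>0,\ \operatorname{Re}\beta/\operatorname{Re}\alpha\in J\}.$$

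On $T$ we have $\beta/\alpha\in\Omega_J$, so $h(\alpha,\beta)=\alpha\,m^*(\beta/\alpha)$ is holomorphic there. We claim that for $(\alpha,\beta)\in T$ and $Q\in\{1,Z_1,m(Z_1)\}$

$$\limsup_{\lambda\to\infty}\frac1\lambda\log\big|\mathbf E\{Q\,e^{\lambda(\beta Z_1-\alpha m(Z_1))}\}\big|\le\operatorname{Re}h(\alpha,\beta).\tag{13}$$

Write $(\alpha,\beta)=\eta+i\xi$ with $\eta,\xi\in\mathbb R^2$. For $\theta<\pi/2$ close to $\pi/2$, the real vectors

$$\eta_{1,2}=\frac12\Big(\frac\eta{\cos\theta}\pm\frac\xi{\sin\theta}\Big)$$

belong to $T$, and $(\alpha,\beta)=e^{i\theta}\eta_1+e^{-i\theta}\eta_2$. Write $\eta_j=(\alpha_j,\beta_j)$ and apply Lemma 1 to $V_j=\alpha_jm(Z_1)-\beta_jZ_1$. We have $H(\tau)=-h(\tau\eta_1+\eta_2/\tau)$ for $\tau>0$, and hence on $\mathbb H$. So (6) with $\tau=e^{i\theta}$ is (13) for $Q=1$.

The functions $\lambda^{-1}\log|\mathbf E\{e^{\lambda(\beta Z_1-\alpha m(Z_1))}\}|-\operatorname{Re}h$ are plurisubharmonic on $T$. They are bounded above by $h(\operatorname{Re}\alpha,\operatorname{Re}\beta)-\operatorname{Re}h$, and their upper limit is nonpositive at every point. By Hartogs' lemma (cf. Sections 1.6 and 2.6 in Hörmander (1990)), the upper limit of their suprema over any compact set is nonpositive too. Cauchy's inequalities for the derivatives with respect to $\beta$ and $\alpha$ now give (13) for $Q=Z_1$ and $Q=m(Z_1)$.

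*In the fourth step we show that $m\to\infty$ at every finite endpoint of $I_0$.* Suppose not. After a reflection and translations we may assume $\inf I_0=0$ and $m(0+)=0$. By (12), $J\ne\mathbb R$. After subtracting a linear function from $m$ we are in one of two cases.

(i) $\inf J=0$. Then $m\ge0$, and $m=0$ on $I\cap(-\infty,0]$. Set $U=Z_1$, $Q=m(Z_1)$ and $k(\theta)=m^*(\theta)$.

(ii) $J=(-\infty,0)$. Then $\inf I=0$ and $m\le0$. Set $U=-m(Z_1)$, $Q=Z_1$ and $k(\theta)=\theta\,m^*(-1/\theta)$.

In both cases $Q\ge0$, and $U\ge0$ on $\{Q>0\}$. Moreover, $\mathbf P\{Q>0,\ U+Q<\varepsilon\}>0$ for every $\varepsilon>0$. For small $\varepsilon>0$ we have $k(\varepsilon)=\operatorname{ess\,sup}(\varepsilon U-Q)\ge0$.

As $s_0\downarrow\inf J$ we have $\psi(s_0)\to0$, and $0\le m^*(s_0)=s_0\psi(s_0)-m(\psi(s_0))$ shows that $m^*(s_0)\to0$. In particular $k(0+)=0$. Furthermore, for $\operatorname{Im}\theta>0$ the value $k(\theta)/\theta$ is the limit of $D(s_0,\theta)$ in case (i), and of $|s_0|D(s_0,-1/\theta)$ in case (ii). By (11) its imaginary part is nonnegative. As $k(\theta)/\theta$ is not constant, the imaginary part is positive.

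For $\theta=iy$ with $y>0$ this means $\operatorname{Re}k(iy)<0$. So there is a $c>0$ such that

$$\operatorname{Re}k(\varepsilon+iy)\le-c\quad\text{for }1\le y\le2\text{ and all small }\varepsilon>0.\tag{14}$$

The function $L_\lambda(\theta)=\mathbf E\{Qe^{\lambda(\theta U-Q)}\}$ is holomorphic on a neighborhood of the half-plane $\operatorname{Re}\theta\le\varepsilon$. On this half-plane it is bounded by $e^{\lambda k(\varepsilon)}\mathbf EQ$. Therefore

$$\frac1\lambda\log L_\lambda(-1)\le\frac1\pi\int_{\mathbb R}\frac1\lambda\log|L_\lambda(\varepsilon+iy)|\,\frac{1+\varepsilon}{(1+\varepsilon)^2+y^2}\,dy.$$

The left-hand side tends to zero for $\lambda\to\infty$. On the right-hand side we use Fatou's lemma, with (13) and (14) for $y\in[1,2]$ and the uniform bound elsewhere. We get $0\le k(\varepsilon)-c'$, where $c'>0$ does not depend on $\varepsilon$. This contradicts $k(0+)=0$.

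Since $m$ is continuous on $I$, the fourth step implies $I_0=I$. This proves a), b) and the second part of c). If $I$ were bounded, then $m\to\infty$ at both endpoints would give $J=\mathbb R$, contrary to (12). □

**Proof of Theorem 2.** For standard normal $Z_1$ and $m(z)=z^2$ we have

$$\Phi(u,v)=(1-2iv)^{-1/2}\exp\Big(-\frac{u^2}{2(1-2iv)}\Big)\ne0.$$

This proves sufficiency.

Now let $(f,m)$ be admissible. By Lemmas 2 and 3, $m^*$ is analytic on $\mathbb R$. As before, $\psi(s)=(m^*)'(s)$ is the maximizer of $sz-m(z)$, so $m'(\psi(s))=s$. Hence the continuous nondecreasing function $\psi$ maps $\mathbb R$ onto $\mathbb R$. Thus $m$ has a supporting line at every point and is convex. By (12) it is quadratic, and we may assume $m(z)=z^2$.

For $x\in\mathbb R$ consider

$$F(x,\tau)=\mathbf E\Big\{\exp\Big(-\frac\tau4(Z_1-x)^2-\frac1{4\tau}(Z_1+x)^2\Big)\Big\}.$$

It has no zero with imaginary $\tau$. By (7) and the local uniformity in (9), it has no zero with very large or very small $|\tau|$ as long as $x$ stays bounded. As in Lemma 1, the number $N$ of zeros of $F(x,\cdot)$ in $\mathbb H$ is therefore finite and independent of $x$.

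For $x\to\infty$ we have, locally uniformly in $w\in\mathbb C$,

$$e^{x^2\cosh(w/x)/2}F(x,e^{w/x})=\mathbf E\big\{e^{xZ_1\sinh(w/x)-Z_1^2\cosh(w/x)/2}\big\}\to G(w):=\mathbf E\{e^{wZ_1-Z_1^2/2}\}.$$

By Hurwitz's theorem the entire function $G$ has at most $N$ zeros. It is real on $\mathbb R$ and satisfies $|G(w)|\le e^{|w|^2/2}$. By Hadamard's theorem it is a real polynomial times $e^{\gamma_2w^2+\gamma_1w}$ with real $\gamma_1,\gamma_2$. Since $G(iu)\to0$ for $u\to\infty$, we have $\gamma_2>0$.

Fourier inversion and the integrability of $f$ show that $f$ is a polynomial times a normal density. After an affine transformation of $Z_1$ we may assume

$$f(z)=e^{-z^2/2}\sum_{k=0}^nc_kh_k(z),\qquad c_n\ne0,$$

where $h_k$ are the Hermite polynomials for the weight $e^{-z^2}$. The transformed density is again admissible together with $z^2$, so the number of zeros of its $F(x,\cdot)$ is again independent of $x$. Mehler's formula gives, for $|\omega|<1$,

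$$F\Big(x,\frac{1+\omega}{1-\omega}\Big)=\sqrt{\pi(1-\omega^2)}\;e^{-x^2/2}\sum_{k=0}^nc_kh_k(x)\,\omega^k.$$

For large $x$ the term $k=n$ dominates on $|\omega|=1$, so the sum has $n$ zeros in the unit disc. If $n\ge1$, we can also choose $x$ as a real zero of $h_n$. The sum is then a nonzero polynomial in $\omega$ of degree less than $n$, which is a contradiction. Hence $n=0$ and $Z_1$ is normal. □

**Proof of Theorem 3.** With the slope $s=m'\in(0,\infty)$ as parameter, the solution is given by

$$z(s)=\int_1^s\frac{dt}{t\,g(t)},\qquad m(z(s))=M(s):=\int_1^s\frac{dt}{g(t)}.$$

Since $g$ is nondecreasing and concave, $M(s)-z(s)\to\infty$ for $s\to0$ and for $s\to\infty$. So $m(z)-z$ is convex and tends to infinity at both ends of $I$. This implies B1) and B2).

The functions $z(s)$ and $M(s)$ extend holomorphically to $\mathbb C\setminus(-\infty,0]$. Fix $(u,v)$ and set

$$\alpha=1-iv,\qquad\beta=1+iu,\qquad s_*=\beta/\alpha,\qquad R(s)=\alpha M(s)-\beta z(s).$$

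Then $R'(s)=(\alpha s-\beta)z'(s)$, and $\Phi(u,v)=c\int_0^\infty e^{-R(s)}z'(s)\,ds$ with $c>0$. As $\Phi(-u,-v)=\overline{\Phi(u,v)}$, we may assume $\arg s_*=\arg\beta-\arg\alpha\in[0,\pi)$.

On the sector $S=\{s\ne0:0\le\arg s\le\arg s_*\}$ we have

$$sR'(s)=\frac{\alpha s}{g(s)}\Big(1-\frac{s_*}s\Big)=\frac\beta{g(s)}\Big(\frac s{s_*}-1\Big).$$

The arguments of $\alpha s/g(s)$ and $\beta/g(s)$ lie in $[\arg\alpha,\arg\beta]\subset(-\pi/2,\pi/2)$. Hence $\operatorname{Re}R$ decreases along the rays of $S$ for small $|s|$ and increases for large $|s|$, with thresholds independent of the ray. So $\operatorname{Re}R$ is bounded below on $S$. On the ray through $s_*$, the second expression shows that $\operatorname{Re}R$ is minimal at $s_*$.

Consequently $A(s)=1-e^{R(s_*)-R(s)}$ is bounded on $S$, and $\operatorname{Re}A(\rho s_*)\ge0$ for $\rho>0$. It has a zero of order at least two at $s_*$, and it tends to one as $s\downarrow0$ on the real axis. We integrate by parts and then rotate the path to the ray through $s_*$. The rotation is allowed because the new integrand is holomorphic, bounded near zero and $O(|s|^{-2})$ on $S$. This gives

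$$\frac{e^{R(s_*)}}c\,\Phi(u,v)=\int_0^\infty\frac{A'(s)}{\alpha s-\beta}\,ds=\frac1\beta+\int_0^\infty\frac{\alpha A(s)}{(\alpha s-\beta)^2}\,ds=\frac1\beta\Big(1+\int_0^\infty\frac{A(\rho s_*)}{(\rho-1)^2}\,d\rho\Big).$$

The last bracket has real part at least one, so $\Phi(u,v)\ne0$. □

**Proof of Theorem 4.** If $m(z)=c_0+c_1z$, then $\Phi(u,v)=e^{ivc_0}\varphi_{Z_1}(u+c_1v)$. So it suffices to derive a contradiction if $(f,m)$ is admissible and $m$ is not affine.

We may assume $I=(0,b)$, $f(0)>f(b)$ and $m(0)=0$. By Sard's theorem $m'$ takes a regular value which differs from its values at the finite endpoints. After subtracting a linear function from $m$, this value is zero. So $m'$ has zeros, and they are simple and lie in $I$. Let $z_1>0$ be the smallest one.

For $\lambda\in\mathbb R$ and $\operatorname{Re}\tau\ge0$ set $F_\lambda(\tau)=\int_If(z)e^{i\lambda m(z)-\tau z}dz$. Then

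$$\tau F_\lambda(\tau)=f(0)-f(b)e^{i\lambda m(b)-\tau b}+\int_I(f'+i\lambda m'f)\,e^{i\lambda m}e^{-\tau z}dz,$$

where the second term is absent if $b=\infty$. The function $(f'+i\lambda m'f)e^{i\lambda m}$ depends continuously on $\lambda$ in $L_1$. So the integral tends to zero for $|\tau|\to\infty$, locally uniformly in $\lambda$. As $f(0)>f(b)$, there are no zeros with large $|\tau|$, and by admissibility there are none on the imaginary axis. Hence the number $N$ of zeros of $F_\lambda$ in $\mathbb H$ is finite and independent of $\lambda$.

Now put $\tau=w+(\log\lambda)/(2z_1)$. We claim that for $\lambda\to\infty$, locally uniformly in $w\in\mathbb C$,

$$\lambda F_\lambda(\tau)=\frac{if(0)}{m'(0)}+f(z_1)\sqrt{\frac{2\pi i}{m''(z_1)}}\;e^{i\lambda m(z_1)}e^{-wz_1}+o(1).\tag{15}$$

Let $q(z)=f(z)e^{-\tau z}$. On a subinterval $K$ of $I\cap[0,3z_1]$ with left endpoint $x$ we have $\|q\|_K\le C\lambda^{-x/(2z_1)}$. Fix a small $\delta>0$ and a large $M$, and set $r=M/\sqrt\lambda$. We split $\lambda\int_Iqe^{i\lambda m}dz$ into six parts.

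1. On $(0,z_1/2]$, integration by parts gives
$$\frac{if(0)}{m'(0)}+O(\lambda^{-1/4})-\int\Big(\frac f{im'}\Big)'e^{-\tau z}e^{i\lambda m}dz+\tau\int\frac q{im'}\,e^{i\lambda m}dz.$$
The first integral is $O(1/\log\lambda)$. The last term is $O(\log\lambda/\lambda)$ by (8).

2. By (8), the interval $[z_1/2,\,z_1-1/\log\lambda]$ contributes $O(\lambda^{-1/4}\log\lambda)$.

3. On $[z_1-1/\log\lambda,\,z_1-r]$ and on $[z_1+r,\,z_1+\delta]$ we have $\|q\|_K\le C\lambda^{-1/2}$ and $\|1/m'\|_K\le C/r$. By (8) they contribute at most $C/M$.

4. Substituting $z=z_1+y/\sqrt\lambda$, we see that $[z_1-r,\,z_1+r]$ contributes
$$f(z_1)e^{i\lambda m(z_1)}e^{-wz_1}\int_{-M}^Me^{im''(z_1)y^2/2}dy+o(1).$$

5. On $I\cap[z_1+\delta,\,3z_1]$ we bound the integrand trivially within distance $\lambda^{-1/2}$ of the finitely many zeros of $m'$, and we use (8) elsewhere. The contribution is $O(\lambda^{-\delta/(2z_1)})$.

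6. The part $z>3z_1$ contributes at most $\lambda e^{-3z_1\operatorname{Re}\tau}=O(\lambda^{-1/2})$.

Letting first $\lambda$ and then $M$ tend to infinity proves (15).

Choose a sequence $\lambda\to\infty$ along which $e^{i\lambda m(z_1)}$ converges. The limit in (15) then has the form $\kappa_0+\kappa_1e^{-wz_1}$ with $\kappa_0\kappa_1\ne0$, so it has infinitely many zeros. By Hurwitz's theorem $F_\lambda$ eventually has more than $N$ zeros in $\mathbb H$, which is a contradiction. □

**Proof of Corollary 1.** Let $\Phi(u_0,v_0)=0$. By (4), $\varphi_{(X^{(1)},Y^{(1)})}(u_0,v_0)=0$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the empirical characteristic function at this point has modulus less than $1/\log n$ for all large $n$. For these $n$ we have $\pi^2\hat K_n<\max\{u_0^2,v_0^2\}$.

Hence $m_n$ eventually belongs to a fixed linear space spanned by finitely many sines and cosines. This space is closed in $L_2(\mathbf P_{Z_1})$ and does not contain $m$, so it has positive distance from $m$. □
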